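# Critical edges for the assignment problem: short proofs of inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits two edge removal problems on a balanced complete bipartite graph with nonnegative edge costs. In $k$ Most Vital Edges Assignment, $k$ edges are removed so as to make the cheapest assignment as expensive as possible. In Min Edge Blocker Assignment, as few edges as possible are removed so that no assignment costs less than a given threshold. Bazgan, Toubaline and Vanderpooten proved that these problems are NP-hard to approximate within factors $2-\epsilon$ and $1.36$, respectively. We derive both results from one counting lemma, without using the hardness of any other most vital edges or blocker problem. The first proof needs only the NP-completeness of Clique and excludes every constant factor. The second gives an approximation-preserving reduction from directed feedback vertex set, so that the factor $1.36$ follows from the theorem of Dinur and Safra on vertex cover.

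**Keywords:** assignment problem, most vital edges, min edge blocker, inapproximability, clique, feedback vertex set.

## 1 Introduction

A system that assigns tasks to agents may lose some of its admissible pairs through failure or attack. Its vulnerability can be measured in two ways. One may fix the number of lost pairs and ask how high the optimal cost can be driven, which is the *$k$ most vital edges* problem. One may instead fix an unacceptable cost and ask how many losses are needed to reach it, which is the *min edge blocker* problem. Our aim is to explain as simply as possible why both measures are hard to approximate.

For shortest paths, Khachiyan et al. [7] showed that the two problems are NP-hard to approximate within $2-\epsilon$ and $1.36$. The latter constant comes from the result of Dinur and Safra [3] on vertex cover. Lee [10] excluded all constant factors under the Unique Games Conjecture. Bazgan, Toubaline and Vanderpooten [1] transferred the bounds of [7] to the assignment problem, and these are the two theorems reproved here. Their proof attaches protective gadgets to the encoding of paths as assignments due to Hoffman and Markowitz [4], and then translates optimal solutions in both directions.

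For unweighted bipartite graphs, lowering the matching number by a prescribed amount with the fewest edge removals is NP-hard [14, 15]. The proof in [14] combines a reduction from Clique, an extremal lemma on matchings and a gadget for non-removable edges. Other proofs [2, 5] treat partial vertex cover, which is equivalent by Kőnig's theorem. These results give only an additive gap in the cost of an assignment. Lacroix et al. [9] showed that the problem remains NP-hard when the goal is to destroy all perfect matchings. Giving a large cost to non-edges in their result already excludes every constant factor for $k$ Most Vital Edges Assignment, so our contribution in Theorem 1 is the proof rather than the bound.

We replace each node of a network by a single complete bipartite block and each arc by a single edge. An assignment then corresponds to a flow simply by counting vertices in each block. Neither Hall's theorem, Kőnig's theorem nor an alternating path argument is needed, and the reductions of [7] are bypassed.

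Several ingredients are borrowed. Complete bipartite subgraphs serve as protection against removals in [1, 14]. Wood [13] used Clique to prove the hardness of flow interdiction. Equalizing degrees by means of arcs to a sink is a standard device, found for instance in [12]. The passage from vertex cover to feedback sets goes back to Karp [6].

Section 2 fixes the notation and states the two hardness results on which we rely. Section 3 contains the construction and both proofs. Section 4 discusses further consequences.

## 2 Basic concepts and preliminary results

Throughout, $G$ is a complete bipartite graph with $n$ vertices on each side and nonnegative integer edge costs. An *assignment* is a perfect matching. For a set $S$ of edges, $\mu(G-S)$ is the least cost of an assignment that avoids $S$, or $+\infty$ if there is none. This value is computable in polynomial time.

**$k$ Most Vital Edges Assignment**
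**Input:** The graph $G$ with its costs, and an integer $k\le n-1$.
**Output:** A set $S$ of exactly $k$ edges that maximizes $\mu(G-S)$.

**Min Edge Blocker Assignment**
**Input:** The graph $G$ with its costs, and an integer $U$.
**Output:** A smallest *blocker*, that is, a smallest set $S$ of edges with $\mu(G-S)\ge U$.

A *$\rho$-approximation* is a polynomial time algorithm that returns a feasible solution whose value is within a factor $\rho$ of the optimum. We use the following two classical results.

- **Clique** [6]. Given a simple graph $H$ and an integer $q$ with $2\le q\le |V(H)|$, it is NP-complete to decide whether $H$ has $q$ pairwise adjacent vertices.
- **Min Vertex Cover** [3]. The problem of finding a smallest set of vertices meeting all edges of a graph is NP-hard to approximate within any factor smaller than $10\sqrt5-21=1.3606\ldots$

A *network* is a loopless directed graph $D=(V,A)$ with $m\ge1$ arcs, possibly parallel, together with integer *supplies* $b(v)$ such that $\sum_{v\in V}b(v)=0$ and $|b(v)|\le m$. A *flow* is a set $F\subseteq A$ such that

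$$d_F^+(v)-d_F^-(v)=b(v)\qquad\text{for all } v\in V,$$

where $d_F^+(v)$ and $d_F^-(v)$ count the arcs of $F$ leaving and entering $v$.

The next fact is proved in [1] by Hall's theorem. We give the shorter standard argument, which is also used in [14].

**Lemma 1** *After the removal of fewer than $p$ edges, $K_{p,p}$ still has a perfect matching.*

**Proof:** Index both sides by $\mathbb Z_p$. The $p$ perfect matchings $\{(i,i+j): i\in\mathbb Z_p\}$, for $j\in\mathbb Z_p$, are pairwise disjoint, so one of them is untouched. □

## 3 Complexity

Both reductions use the following construction. Given a network $D=(V,A)$ with $m$ arcs, let $n=(2m+1)|V|$ and let $M\ge n$ be an integer. For each node $v$, create a set $L_v$ of left vertices and a set $R_v$ of right vertices, with

$$|L_v|=2m+1+b(v),\qquad |R_v|=2m+1 .$$

Since the supplies sum to zero, each side has $n$ vertices. Let $G$ be the complete bipartite graph on these two sides, with the following costs.

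1. For each arc $(u,v)\in A$, one edge between $L_u$ and $R_v$ has cost $0$. These $m$ edges are chosen with no common endpoints, which is possible because every $L_v$ and every $R_v$ has more than $m$ vertices.
2. For each node $v$, all edges between $L_v$ and $R_v$ have cost $1$.
3. All other edges have cost $M$.

We identify each arc with its edge of cost $0$. For a set $S$ of edges of $G$, we write $D-S$ for the network obtained by removing the arcs of $S\cap A$. As $n>m$, every assignment has positive cost.

**Lemma 2** *Let $S$ be a set of at most $m$ edges of $G$.*

*(i) Every assignment of $G-S$ of cost less than $M$ has cost $n-|F|$ for some flow $F$ of $D-S$.*

*(ii) For every flow $F$ of $D-S$, the graph $G-S$ has an assignment of cost $n-|F|$.*

**Proof:** Any set $F\subseteq A$ is a matching of $G$. The numbers of vertices that it leaves uncovered in $L_v$ and in $R_v$ are

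$$2m+1+b(v)-d_F^+(v)\qquad\text{and}\qquad 2m+1-d_F^-(v).$$

These two numbers agree for every $v$ exactly when $F$ is a flow.

*(i)* Let $F$ be the set of edges of cost $0$ in the assignment. Its other $n-|F|$ edges have cost $1$, so they match the uncovered part of each $L_v$ with the uncovered part of $R_v$. Hence $F$ is a flow.

*(ii)* For each $v$, the uncovered parts of $L_v$ and $R_v$ span a graph $K_{p,p}$ with $p\ge m+1>|S|$. By Lemma 1, it has a perfect matching that avoids $S$. Add these matchings to $F$. □

In the first reduction, every vertex of a graph must dispose of one unit of flow. A protected sink takes $q-1$ units, and the remaining units must reach a second sink. The budget suffices to cut $q$ vertices off from the second sink only if they form a clique.

**Theorem 1** *For every constant $\rho\ge1$, $k$ Most Vital Edges Assignment is NP-hard to approximate within a factor $\rho$. In particular, this holds for every factor $2-\epsilon$.*

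**Proof:** We may assume that $\rho$ is an integer. Let $(H,q)$ be an instance of Clique with $h$ vertices, and put

$$d=(q+1)h,\qquad k=qd-\binom q2 .$$

The network $D$ has node set $V(H)\cup\{t,z\}$. Orient the edges of $H$ arbitrarily, and add parallel arcs from each $v\in V(H)$ to $t$ until exactly $d$ arcs leave $v$. Call all these arcs *ordinary*. Then add $k+1$ parallel arcs from each $v\in V(H)$ to $z$. The supplies are

$$b(v)=1\ \text{ for } v\in V(H),\qquad b(z)=-(q-1),\qquad b(t)=-(h-q+1).$$

Build $G$ with $M=\rho n+1$. This takes polynomial time, and $k\le m<n$.

If a set $Q$ of $q$ vertices spans $e(Q)$ edges of $H$, then exactly $qd-e(Q)$ ordinary arcs leave $Q$. This number equals $k$ when $Q$ is a clique and exceeds $k$ otherwise.

*Suppose that $H$ has a clique $Q$ of size $q$.* Let $S$ consist of the $k$ ordinary arcs leaving $Q$. The set $Q\cup\{z\}$ has total supply $1$, and no arc of $D-S$ leaves it. So $D-S$ has no flow, and Lemma 2(i) gives $\mu(G-S)\ge M>\rho n$.

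*Suppose that $H$ has no clique of size $q$.* Let $S$ be any set of $k$ edges of $G$. Let $Q$ consist of the $q$ vertices of $H$ that lose the most outgoing ordinary arcs, with ties broken arbitrarily. Every other vertex of $H$ loses at most $k/(q+1)<qh$ such arcs, and so keeps more than $d-qh=h$. At most $h-1$ of these end in $V(H)$, so it keeps at least two arcs to $t$. Moreover, since $Q$ is not a clique, some ordinary arc $(u,x)$ with $u\in Q$ and $x\notin Q$ survives. Choose in $D-S$:

- one arc to $z$ from each of the $q-1$ vertices of $Q\setminus\{u\}$, which is possible as there were $k+1$ of them;
- one arc to $t$ from each of the $h-q$ vertices of $V(H)\setminus Q$;
- the arc $(u,x)$ and, if $x\ne t$, a second arc from $x$ to $t$.

These arcs form a flow, and Lemma 2(ii) gives $\mu(G-S)\le n$.

A $\rho$-approximation therefore returns a solution of value greater than $n$ if and only if $H$ has a clique of size $q$. □

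In the second reduction all supplies are zero, and cheap assignments correspond to directed cycles. A *feedback vertex set* of a directed graph is a set of vertices meeting every directed cycle. Min Directed Feedback Vertex Set asks for a smallest one.

**Theorem 2** *For every constant $\rho\ge 1$, a $\rho$-approximation for Min Edge Blocker Assignment yields one for Min Directed Feedback Vertex Set. Consequently, Min Edge Blocker Assignment is NP-hard to approximate within a factor $1.36$.*

**Proof:** Let $H$ be a nonempty directed graph. The network $D$ has two nodes $v^-,v^+$ and an arc $(v^-,v^+)$ for each vertex $v$ of $H$. It also has an arc $(u^+,v^-)$ for each arc $(u,v)$ of $H$. Its directed cycles are exactly those of $H$, with each vertex $v$ replaced by $v^-,v^+$. Set all supplies to zero, build $G$ with $M=n$, and let $U=n$.

With zero supplies, every directed cycle is a flow and every nonempty flow contains a directed cycle. So, by Lemma 2, a set $S$ of at most $m$ edges is a blocker if and only if $D-S$ is acyclic.

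A feedback vertex set $X$ of $H$ thus gives the blocker $\{(v^-,v^+):v\in X\}$, of size $|X|$.

Conversely, let $S$ be a blocker. If $|S|>m$, take $X=V(H)$. Otherwise, let $X$ be the set of vertices $v$ such that some arc of $S\cap A$ leaves $v^-$ or $v^+$. A directed cycle of $H$ avoiding $X$ would then survive in $D-S$, which is acyclic. In both cases $X$ is a feedback vertex set with $|X|\le|S|$.

The two optima are therefore equal, and the map $S\mapsto X$ transfers any approximation ratio. Finally, if $H$ arises from an undirected graph by replacing each edge with two opposite arcs, then its feedback vertex sets are exactly the vertex covers of that graph. The factor $1.36$ follows from [3]. □

## 4 Conclusions

Both inapproximability theorems of [1] follow from the same count of uncovered vertices, on instances with only three distinct costs. The exact algorithms of [1] are independent of these theorems and have not been revisited.

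The proofs give somewhat more than was stated. In Theorem 1, the factor $\rho$ enters only through the cost $M$. With costs written in binary, the same proof therefore excludes the factor $2^n$ unless P = NP.

By Theorem 2, Min Edge Blocker Assignment inherits every constant lower bound for vertex cover or directed feedback vertex set. The NP-hardness of approximating vertex cover within $\sqrt2-\epsilon$ [8] thus raises $1.36$ to $\sqrt2-\epsilon$. A recent preprint [11, Theorem 1.1] states that unweighted directed feedback vertex set is NP-hard to approximate within every constant factor. Granting that result, which we have not verified and do not use above, the same holds for Min Edge Blocker Assignment.
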